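# INDEPENDENCE THRESHOLDS FOR RANDOM QUADRATIC ASSIGNMENT AND k-CLUSTER PROBLEMS

Claude

*Autonomous unpublished manuscript*

**Abstract.** With independent and identically distributed coefficients in $[0,1]$, all solutions of a large quadratic assignment problem have nearly the same value. This fails if only the marginal distribution is known. We ask how much independence is needed, assuming that the coefficients have a common nondegenerate distribution on $[0,1]$ and that any $t$ of them are independent. For the $n\times n$ problem, we locate the threshold within a factor of order $\log\log n$. If $t\le \log n/(30\log\log n)$, the largest expected optimal value is asymptotically the same as under arbitrary dependence. If $t/\log n\to\infty$, all solutions again have nearly the same value. For the quadratic $k$-cluster problem on $N$ nodes, with $2\le k\le N/4$ and even $t\le \log N/(52\log\log N)$, the largest expected value of perfect information is $\min\{k^2,kN^{1/2+1/t}\}$ up to a polylogarithmic factor. For the same $t$ and to the same accuracy, the largest expected clique number of a $t$-wise independent graph of density $1/2$ is $N^{1/2+1/t}$. The lower bounds rest on an existence theorem for bounded random matrices with prescribed small joint cumulants.

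**Key words.** binary quadratic program, quadratic assignment, limited independence, cumulants, planted clique

**AMS subject classifications.** 90C09, 90C15, 05C80

## 1. Introduction.

Let $\tilde Q$ be a random symmetric $N\times N$ matrix, and consider the binary quadratic program

$$\beta(\tilde Q)=\max\left\{x^T\tilde Qx \;\middle|\; x\in\mathcal X\subseteq\{0,1\}^N\right\}.\tag{1}$$

In the quadratic assignment problem (QAP), $N=n^2$ and $\mathcal X$ consists of the $n\times n$ permutation matrices. In the quadratic $k$-cluster problem (QKC), $\mathcal X$ consists of all vectors with exactly $k$ ones.

Suppose that the coefficients of a QAP are uniform on $[0,1]$. If they are independent, then by a theorem of Burkard and Fincke [4], the best and the worst assignment both have value $(1/2+o(1))n^2$ with high probability. Natarajan, Shi and Toh [14] showed that a dependent distribution with the same marginals raises the expected optimal value to $(1-o(1))n^2$, which is as large as the support permits. Their distribution chooses a random assignment and makes its coefficients large, so the dependence is already visible in pairs of coefficients.

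In this paper, we ask whether the same effect can be produced by dependence that is invisible in every set of $t$ coefficients. We show that it can until $t$ is nearly $\log n$, and that it cannot once $t$ is much larger than $\log n$.

### 1.1. Literature review.

The Burkard–Fincke theorem was refined by Frenk, van Houweninge and Rinnooy Kan [6] and Rhee [17], and extended to other distributions by Szpankowski [18]. Bounds that use only the marginals go back to Meilijson and Nadas [12], and were developed for quadratic objectives in [14]. Between these two models, Ramachandra and Natarajan [16] derived tight probability bounds under pairwise independence.

The closest work is that of Alon and Nussboim [3] on graphs with $t$-wise independent edges. For constant density, they showed that $t$ of order $\log^2N$ forces the usual clique number, and that $t$ of order $\log N$ forces the centered adjacency matrix to have norm $O(\sqrt N)$. For the QAP, this norm bound leaves an error of order $n^2$, which is the order of the objective itself. They also gave a pairwise independent graph with a clique of linear size. For every fixed $t$, they obtained cliques of size $N^{\Omega(1)}$ by a construction restricted to sizes below $\sqrt N$.

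Related constructions appear in the study of planted problems. For fixed $\alpha>0$, Nagda and Raghavendra [13] plant a clique of size $N^{1/2-\alpha}$ while matching the moments of any fixed degree to arbitrary accuracy. Kothari, Louis, Paul and Raghavendra [10] plant an independent set so that the centered moment of every subgraph with a leaf vanishes. We know of no earlier construction with $t\ge4$ whose expected clique number exceeds $\sqrt N$ by a power of $N$.

## 2. Main problem.

Let $\mathcal E$ be the set of unordered pairs in $[N]=\{1,\dots,N\}$, which we call edges. Let $\Theta_t$ be the set of joint distributions of $(\tilde Q_e)_{e\in\mathcal E}$ under which every coefficient has a given distribution function $F$ and any $t$ coefficients are independent. We study

$$\phi_t=\sup_{\theta\in\Theta_t}\mathbb E_\theta\left[\beta(\tilde Q)\right].\tag{2}$$

The class $\Theta_1$ is the Fréchet class of [14], and $\phi_t$ is nonincreasing in $t$.

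In both problems, every feasible solution has the same number $k$ of ones, with $k=n$ for the QAP. We set the diagonal of $\tilde Q$ to zero. For coefficients in $[0,1]$, it would contribute at most $k$. We write $\mu$ for the mean of $F$, $b$ for the right endpoint of its support, and

$$\mu_p=\frac1p\int_{1-p}^1F^{-1}(u)\,du$$

for the mean of its upper $p$-tail. Thus $\mu_p\to b$ as $p\to0$. All logarithms are natural.

### 2.1. Motivation.

A decision maker who must choose before seeing $\tilde Q$ earns $\mu k(k-1)$ on average. The largest expected value of perfect information over $\Theta_t$ is therefore

$$\mathrm{EVPI}_t=\phi_t-\mu k(k-1).\tag{3}$$

The experiments in [14] show a wide gap between the bound under arbitrary dependence and the value under independence. The sequence (3) describes how much of this gap is removed by verifying independence up to order $t$. Our contributions are the following.

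(a) In Theorem 2, we show that the joint cumulants of up to $t\le\log N$ distinct entries of a bounded random matrix can be prescribed freely, within limits set by the connectivity of the graph that the entries form. In Theorem 4, we use this to plant a set of large coefficients while keeping exact $t$-wise independence.

(b) In Theorem 7, we show that for a nondegenerate marginal on $[0,1]$, the order of independence needed for the Burkard–Fincke theorem lies between $\log n/\log\log n$ and $\log n$ in order of magnitude.

(c) In Theorem 9, we determine $\mathrm{EVPI}_t$ for the QKC up to a polylogarithmic factor, for the same marginals, $2\le k\le N/4$ and $2\le t\le\log N/(52\log\log N)$. Corollary 10 gives the corresponding result for the clique number.

## 3. Construction of distributions in $\Theta_t$.

Throughout this section, $N$ exceeds a suitable absolute constant, $L=\log N$ and $2\le t\le L$.

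A *graph* is a nonempty set $G\subseteq\mathcal E$ with $|G|\le t$. Its vertex set $V(G)$ consists of the endpoints of its edges, and $v(G)=|V(G)|$. For $|G|\ge2$, define

$$s(G)=\min|V(G')\cap V(G'')|,$$

where the minimum is over all partitions of $G$ into two nonempty sets of edges. Splitting off one edge shows that $s(G)\le2$. For a single edge, set $s(G)=2$.

We call $G$ a *block* if $s(G)=2$. A block with at least two edges has no vertex of degree one, and hence satisfies $v(G)\le|G|$. Finally, let

$$w(G)=N^{(s(G)-v(G))/2}.$$

### 3.1. Bounded random matrices with prescribed cumulants.

For a random vector $Z=(Z_e)_{e\in\mathcal E}$, write $Z^G=\prod_{e\in G}Z_e$, and let $\kappa_Z(G)$ be the joint cumulant of $(Z_e)_{e\in G}$. With $\pi$ ranging over the partitions of $G$,

$$\mathbb EZ^G=\sum_\pi\prod_{B\in\pi}\kappa_Z(B),\qquad \kappa_Z(G)=\sum_\pi(-1)^{|\pi|-1}(|\pi|-1)!\prod_{B\in\pi}\mathbb EZ^B.\tag{4}$$

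Joint cumulants are multilinear. A joint cumulant of two or more variables vanishes if one of them is constant. We use two classical facts.

**Lemma 1.** *Let $Y_e$, $e\in\mathcal E$, be independent standard normal variables.*

*(a) (Diagram formula, see [15].) Let $M_1,\dots,M_d$ be monomials, each a possibly empty product of distinct variables $Y_e$. Their joint cumulant is the number of pairings of all their factors in which paired factors are the same variable and the pairs connect $M_1,\dots,M_d$.*

*(b) (Hypercontractivity, see [9, Chapter 5].) If $P$ is a polynomial of degree at most $d$ in these variables and $q\ge2$, then $\|P\|_q\le q^{d/2}\|P\|_2$.*

The next theorem is our main tool. Its proof counts vertices through separators, an idea used for graph matrices by Ahn, Medarametla and Potechin [1]. Related moment estimates for subgraph polynomials appear in Hsieh et al. [8].

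**Theorem 2.** *Assume that a real number $\gamma(G)$ with $|\gamma(G)|\le L^{-20t}w(G)$ is given for every graph $G$. Then there is a random vector $W\in[-1,1]^{\mathcal E}$ such that $\kappa_W(G)=\gamma(G)$ for every graph $G$.*

*Proof.* Let $\sigma=L^{-2}$ and $\eta=L^{-17t}$. In every graph $H$, fix one edge as its root. For $a$ in the box

$$\mathcal B=\{(a_H): |a_H|\le\eta w(H)\text{ for all }H\},$$

define

$$Z_e=\sigma Y_e+P_e,\qquad P_e=\sum_{H\text{ with root }e}a_HY^{H\setminus\{e\}},\qquad W_e=\max\{-1,\min\{1,Z_e\}\}.$$

We show that $\kappa_W(G)$ is close to $\sigma^{|G|-1}a_G$ on all of $\mathcal B$, and then apply a fixed point theorem.

*Step 1: Expansion.* Expand $\kappa_Z(G)$ by multilinearity and Lemma 1(a). A term is specified by:

- a subset $J=\{e_1,\dots,e_j\}$ of $G$;
- graphs $H_1,\dots,H_j$ with roots $e_1,\dots,e_j$;
- a connected pairing of the monomials $Y^{H_i\setminus\{e_i\}}$, $i\in[j]$, and $Y_f$, $f\in G\setminus J$.

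Its value is $\sigma^{|G|-j}\prod_i a_{H_i}$.

The monomials $Y_f$ are distinct variables, so they cannot be paired with each other. Hence there are no terms with $j=0$. The only term with $j=1$ has $H_1=G$, and its value is $\sigma^{|G|-1}a_G$.

*Step 2: Ordering the graphs in a term with $j\ge2$.* Fix a partition $G=G'\cup G''$ that attains $s(G)$. We link each edge of each $H_i$ to the same edge in another member of the list $G',H_1,\dots,H_j,G''$, as follows.

- The root $e_i$ is linked to the part of $G$ that contains it.
- An edge whose factor is paired with a monomial $Y_f$, $f\in G\setminus J$, is linked to the part of $G$ that contains $f$.
- Every other edge is linked to the graph $H_{i'}$ that supplies its partner.

Every edge of $G$ receives exactly one link. Each monomial $Y_f$ belongs to just one pair, so removing these monomials preserves connectedness. The links among $H_1,\dots,H_j$ therefore contain a spanning tree $\mathcal T$ on $[j]$.

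We claim that the list can be ordered, with $G'$ first and $G''$ last, so that every $H_i$ is linked both to an earlier member and to a later member.

Call $i$ *early* if $e_i\in G'$, and *late* otherwise. If both kinds occur, let $i_0$ be an endpoint of an edge of $\mathcal T$ that joins the two kinds. If only one kind occurs, choose $i_0$ so that $H_{i_0}$ is linked to the part of $G$ that is disjoint from $J$. Hang $\mathcal T$ from $i_0$. Require each $i\ne i_0$ to precede its parent if $i$ is early, and to follow its parent if $i$ is late. Since $\mathcal T$ has no cycles, some order meets all these requirements.

For $i\neq i_0$, the link of $e_i$ and the link to the parent now point in opposite directions. The index $i_0$ either has a child of the opposite kind, which supplies the missing direction, or is linked to both $G'$ and $G''$. This proves the claim.

*Step 3: Counting vertices.* Let $\ell$ be the number of vertices of $H_1\cup\dots\cup H_j$ outside $V(G)$. Charge each of the $v(G)+\ell$ vertices twice: once to the first member of the ordered list that contains it, and once to the last.

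All edges of $G'$ are linked forward, so $G'$ is never the last member to contain a vertex. It receives at most $v(G')$ charges. Similarly, $G''$ receives at most $v(G'')$ charges.

Partition $H_i$ into the set $H_i^-$ of edges linked backward and the set $H_i^+$ of edges linked forward. Both are nonempty by Step 2. If $H_i$ is the first member to contain a vertex, that vertex lies in $V(H_i^+)\setminus V(H_i^-)$. If it is the last, the vertex lies in $V(H_i^-)\setminus V(H_i^+)$. So $H_i$ receives at most $v(H_i)-s(H_i)$ charges.

Since $v(G')+v(G'')=v(G)+s(G)$, we obtain

$$2(v(G)+\ell)\le v(G)+s(G)+\sum_{i\in[j]}\big(v(H_i)-s(H_i)\big).$$

Equivalently,

$$N^\ell\prod_{i\in[j]}w(H_i)\le w(G).\tag{5}$$

*Step 4: Summing the terms.* Replace the outside vertices of a term by the labels $1,\dots,\ell$, and call the result a pattern. A pattern arises from at most $N^\ell$ terms. By (5), their absolute values sum to at most $\eta^jw(G)$.

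Since $\ell\le2t^2$, all patterns use a fixed set of at most $4t^2$ vertices and labels. There are at most $t^j$ choices of $J$, and at most $(16t^4)^t$ choices of each $H_i$. A pairing is determined by naming, for each of at most $tj$ factors, the monomial that contains its partner. This gives at most $t^{tj}$ pairings. Hence there are at most $(t\,16^tt^{5t})^j\le L^{7tj}$ patterns, and

$$\left|\kappa_Z(G)-\sigma^{|G|-1}a_G\right|\le w(G)\sum_{j\ge2}(L^{7t}\eta)^j\le2L^{-20t}w(G).\tag{6}$$

*Step 5: Truncation.* At most $N^{v-2}(4t^2)^t$ graphs with $v$ vertices contain a given edge. The monomials in $P_e$ are orthonormal and $w(H)^2\le N^{2-v(H)}$, so

$$\|P_e\|_2^2\le 2t(4t^2)^t\eta^2\le L^{-30t}.$$

Let $q=L^3$. Lemma 1(b) gives $\|Z_e\|_q\le L^{-1/2}+L^{-13t}\le1/3$. Consequently,

$$\|Z_e-W_e\|_2^2\le\mathbb E|Z_e|^q\le3^{-q}.$$

By Hölder's inequality, a product of at most $t$ of the variables $Z_e,W_e$ has 2-norm at most one. Replacing one factor at a time gives $|\mathbb EZ^B-\mathbb EW^B|\le|B|\,3^{-q/2}$ for every graph $B$, and both moments have absolute value at most one. By (4),

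$$|\kappa_W(G)-\kappa_Z(G)|\le t^{2t+1}3^{-L^3/2}\le L^{-20t}w(G).\tag{7}$$

The last inequality uses $t\le L$ and $w(G)\ge N^{-t}\ge\exp(-L^2)$.

*Step 6: Fixed point.* Define a map $\Phi$ on $\mathcal B$ by

$$\Phi(a)_G=a_G+\sigma^{1-|G|}\big(\gamma(G)-\kappa_W(G)\big).$$

It is continuous by bounded convergence. By (6), (7) and the assumption on $\gamma$,

$$|\Phi(a)_G|\le4L^{2t}L^{-20t}w(G)\le\eta w(G).$$

Thus $\Phi$ maps $\mathcal B$ into itself. Brouwer's theorem gives a fixed point, and at this point $\kappa_W=\gamma$. ∎

### 3.2. Cumulants that hide a planted set.

Let $t$ be even and $0<\delta\le1/2$. Let $S$ contain each vertex independently with probability $\delta$, and put $\rho=\delta/(1-\delta)\le1$.

Planting ones on the edges inside $S$ produces a moment $\delta^t$ on each cycle of length $t$. Theorem 2 can offset roughly $N^{1-t/2}$ on such a cycle, which suggests that $\delta$ can be as large as $N^{-1/2+1/t}$. The difficulty is that the theorem allows less on graphs with a cut vertex. We therefore choose the corrections on blocks so that no other graph needs one.

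The rule below for single edges is the one that removes leaves in [10]. The restriction to blocks is modeled on the virial expansion of statistical mechanics [11].

**Lemma 3.** *There are real numbers $g(G,S)$, depending on $S$ only through $I=S\cap V(G)$, with the following properties.*

*(a) If $G$ is a single edge, then $g(G,S)=(-\rho)^{2-|I|}$.*

*(b) If $|G|\ge2$ and $g(G,S)\ne0$, then $G$ is a block, and either $I=\emptyset$, or $|I|=1$ and $|G|\le t/2$.*

*(c) $|g(G,S)|\le L^{6t}\rho^{v(G)-|I|}$.*

*(d) For every graph $G$, the sum $m(G,S)=\sum_\pi\prod_{B\in\pi}g(B,S)$ over all partitions of $G$ has mean zero.*

*Proof.* Define $g$ on single edges by (a), and set $g=0$ on graphs that are not blocks. For a block with $|G|\ge2$, proceed by induction on $|G|$. Let

$$h(G,I)=\sum_{\pi:|\pi|\ge2}\ \prod_{B\in\pi}g(B,I),\qquad I\subseteq V(G).$$

Set $g(G,I)=0$ for $|I|\ge2$. For $u\in V(G)$, set

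$$g(G,\{u\})=\begin{cases}-\sum_{I\ni u}\rho^{|I|-1}h(G,I),&|G|\le t/2,\\[2pt] 0,&|G|>t/2.\end{cases}\tag{8}$$

Finally, set

$$g(G,\emptyset)=-\sum_I\rho^{|I|}h(G,I)-\rho\sum_{u\in V(G)}g(G,\{u\}).\tag{9}$$

Properties (a) and (b) hold by definition.

To prove (c), define $\|f\|=\sum_{I\subseteq V(G)}|f(I)|\rho^{|I|-v(G)}$ for a function $f$ on the subsets of $V(G)$. Consider a partition $\pi$ of $G$. A set $I$ is determined by its intersections with the sets $V(B)$, $B\in\pi$. Moreover, every vertex of $V(G)\setminus I$ lies in some $V(B)$, and $\rho\le1$. It follows that

$$\Big\|\prod_{B\in\pi}g(B,\cdot)\Big\|\le\prod_{B\in\pi}\|g(B,\cdot)\|,$$

where each norm on the right is taken over the subsets of $V(B)$.

We show by induction that $\|g(G,\cdot)\|\le d!\,D^{2d-1}$, where $d=|G|$ and $D=6t^2$. For a single edge, the norm is $4$. For a larger block, recall that the sum of $\prod_{B\in\pi}|B|!$ over the partitions into $j$ parts is $\frac{d!}{j!}\binom{d-1}{j-1}\le d!\,t^{j-1}$. Therefore

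$$\|h(G,\cdot)\|\le d!\sum_{j\ge2}t^{j-1}D^{2d-j}\le2t\,d!\,D^{2d-2}.$$

By (8) and (9),

$$\|g(G,\cdot)\|\le(2v(G)+1)\|h(G,\cdot)\|\le3t\|h(G,\cdot)\|\le d!\,D^{2d-1}.$$

Since $d!\,D^{2d-1}\le(36t^5)^t\le L^{6t}$, property (c) follows.

Let $\chi_u$ be the indicator of $u\in S$. We prove (d) by induction on $|G|$, together with the statement

$$\mathbb E[m(G,S)\mid\chi_u]=0\quad\text{for all }u\in[N],\text{ whenever }|G|\le t/2.\tag{10}$$

For an edge $\{u,u'\}$, we have $m=(\chi_u-\delta)(\chi_{u'}-\delta)/(1-\delta)^2$, so both statements hold.

For a larger block, $m=g+h$, and the probability that $S\cap V(G)=I$ is proportional to $\rho^{|I|}$. Equation (9) gives $\mathbb Em=0$. If $|G|\le t/2$, equation (8) gives $\mathbb E[m\chi_u]=0$ for $u\in V(G)$, and hence (10). For $u\notin V(G)$, (10) follows from independence.

If $G$ is not a block, partition it into $G'$ and $G''$ with $V(G')\cap V(G'')\subseteq\{z\}$ for some vertex $z$. Every block contained in $G$ lies within one of the two parts. Hence

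$$m(G,S)=m(G',S)\,m(G'',S).$$

Name the parts so that $|G'|\le t/2$, and condition on the indicators of all vertices outside $V(G')\setminus\{z\}$. This fixes the second factor. The first factor has conditional mean $\mathbb E[m(G',S)\mid\chi_z]=0$ by induction, which proves (d). If $|G|\le t/2$, either part can serve as $G'$. Given $u$, we choose one with $u\notin V(G')\setminus\{z\}$, and the same conditioning proves (10). ∎

### 3.3. A lower bound on $\phi_t$.

We now combine the two constructions. Define

$$\Lambda=N^{1/t}L^{-52}.$$

Note that $\Lambda\ge1$ exactly when $t\le L/(52\log L)$.

**Theorem 4.** *Let $t$ be even with $2\le t\le L/(52\log L)$. Assume that*

$$0<p\le\tfrac12,\qquad 0<\varepsilon\le1-p,\qquad 1\le\lambda\le\sqrt N,\qquad \varepsilon\lambda\le p\Lambda.$$

*Let $S$ contain each vertex independently with probability $\delta=\lambda/(2\sqrt N)$. Then there is a random vector $X\in\{0,1\}^{\mathcal E}$, defined jointly with $S$, such that:*

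*(a) the variables $X_e$ are $t$-wise independent with mean $p$;*

*(b) $\mathbb P(X_e=1\mid S)=p+\varepsilon$ for every edge $e\subseteq S$.*

*Proof.* Fix $S$. Let $\gamma(G)=0$ if $G$ is a single edge inside $S$, and let

$$\gamma(G)=(\varepsilon/p)^{|G|}g(G,S)$$

otherwise. We verify the assumption of Theorem 2, using $\rho\le\lambda N^{-1/2}$ and $\Lambda^{t/2}=N^{1/2}L^{-26t}$.

For a single edge that is not inside $S$, we have $w(G)=1$ and

$$|\gamma(G)|\le\varepsilon\rho/p\le\Lambda N^{-1/2}\le L^{-26t}.$$

For a block with at least two edges, $v(G)\le|G|$. Lemma 3(c) then gives, with $I=S\cap V(G)$,

$$\frac{|\gamma(G)|}{w(G)}\le L^{6t}(\varepsilon/p)^{|G|}\lambda^{v(G)-|I|}N^{|I|/2-1}\le L^{6t}\Lambda^{|G|}N^{|I|/2-1}.$$

If $I=\emptyset$, this is at most $L^{6t}\Lambda^t/N=L^{-46t}$. If $|I|=1$ and $|G|\le t/2$, it is at most $L^{6t}\Lambda^{t/2}N^{-1/2}=L^{-20t}$. In all remaining cases, $\gamma(G)=0$.

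Given $S$, draw $W$ from Theorem 2. Set $R_e=\varepsilon$ for $e\subseteq S$, and $R_e=pW_e$ otherwise. We claim that the conditional cumulants of $R$ are $\varepsilon^{|G|}g(G,S)$ for all $G$. This is immediate if $G$ has no edge inside $S$, or consists of a single such edge. In the remaining case, the cumulant vanishes because one variable is constant, and $g(G,S)$ vanishes by Lemma 3(b).

Given $S$ and $R$, draw the $X_e$ independently with means $p+R_e\in[0,1]$. This gives (b). By (4) and Lemma 3(d),

$$\mathbb E\prod_{e\in G}(X_e-p)=\mathbb ER^G=\varepsilon^{|G|}\,\mathbb E\,m(G,S)=0$$

for every graph $G$. These moments determine the joint distribution of any $t$ of the $X_e$, which proves (a). ∎

**Corollary 5.** *Under the assumptions of Theorem 4, let $F$ be supported on $[0,\infty)$ with finite mean, and let every vector in $\mathcal X$ have $k$ ones. Then*

$$\phi_t\ge\mathbb P\big(S\text{ contains the support of some }x\in\mathcal X\big)\;k(k-1)\left(\mu+\frac{\varepsilon(\mu_p-\mu)}{1-p}\right).\tag{11}$$

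*Proof.* Given $S$ and $X$, draw independent variables $\xi_e$, uniform on $(1-p,1)$ if $X_e=1$ and uniform on $(0,1-p)$ otherwise. The coefficients $\tilde Q_e=F^{-1}(\xi_e)$ have a joint distribution in $\Theta_t$. For $e\subseteq S$, the conditional mean of $\tilde Q_e$ given $S$ is the last factor in (11). If $S$ contains the support of a feasible solution, select one as a function of $S$. Otherwise, use $\beta(\tilde Q)\ge0$. ∎

## 4. Asymptotic values of $\phi_t$.

In this section, we compare Corollary 5 with spectral upper bounds. From now on, $\|A\|$ denotes the operator norm. The following standard estimate is obtained by integrating the tail bound in Vershynin [19, Corollary 4.4.8].

**Lemma 6.** *There is an absolute constant $C_0$ with the following property. If $A$ is a symmetric $d\times d$ matrix with zero diagonal, whose entries above the diagonal are independent, have mean zero and lie in $[-1,1]$, then*

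$$(\mathbb E\|A\|^q)^{1/q}\le C_0(\sqrt d+\sqrt q)\quad\text{for all }q\ge1.$$

### 4.1. Quadratic assignment problem.

An assignment selects $n=\sqrt N$ of the $N$ variables. At this size, Lemma 6 bounds the deviation of the objective only by a constant multiple of $n^2$. To make the constant small, we enumerate small subsets of the solution and pass to their neighborhoods, as Alon, Krivelevich and Sudakov [2] did for planted cliques.

**Theorem 7.** *Let $F$ be supported on $[0,1]$.*

*(a) If $1\le t\le\log n/(30\log\log n)$, then as $n\to\infty$,*

$$\phi_t^{\mathrm{qap}}=(b-o(1))n^2.$$

*Moreover, there are distributions in $\Theta_t$ under which, with probability tending to one, the best assignment has value $(b-o(1))n^2$ and the worst has value at most $(\mu+o(1))n^2$.*

*(b) For every $\varepsilon\in(0,1)$, there is a constant $K$ such that the following holds for all large $n$ and all $t\ge K\log n$. Under every distribution in $\Theta_t$, with probability at least $1-2n^{-2}$, all assignments have value within $\varepsilon n^2$ of $\mu n(n-1)$. In particular, if $t/\log n\to\infty$, then*

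$$\phi_t^{\mathrm{qap}}=(\mu+o(1))n^2.$$

*Proof.* (a) The classes $\Theta_t$ are nested, so it suffices to treat

$$t=2\left\lceil\frac{\log n}{60\log\log n}\right\rceil.$$

Here $L=2\log n$ and $\Lambda=L^{8-o(1)}$. Apply Corollary 5 with

$$\lambda=2L,\qquad p=2L/\Lambda,\qquad\varepsilon=1-p.\tag{12}$$

The set $S$ contains each cell of the $n\times n$ array independently with probability $2\log n/n$. By the theorem of Erdős and Rényi [5], such a set contains the support of a permutation matrix with probability tending to one. The distribution of Corollary 5 therefore satisfies

$$\mathbb E\,\beta(\tilde Q)\ge(1-o(1))\,n(n-1)\,\mu_p.\tag{13}$$

Since $p\to0$, the right side is $(b-o(1))n^2$. Also $\beta(\tilde Q)\le bn^2$ almost surely. This gives the value of $\phi_t^{\mathrm{qap}}$, and Markov's inequality shows that $\beta(\tilde Q)/n^2\to b$ in probability. By pairwise independence and Chebyshev's inequality, the identity assignment has value $(\mu+o(1))n^2$ with probability tending to one.

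(b) Let $A=\tilde Q-\mathbb E\tilde Q$. Choose an integer $r$ so large that $\zeta=\exp(-\varepsilon^2r/128)$ satisfies

$$\zeta\le\varepsilon/16,\qquad 3C_0\sqrt\zeta\le\varepsilon/12.$$

Let $q$ be the least even integer with $q\ge(r+2)\log N$, and choose $K$ so that $K\log n\ge q(r+1)$. For a set $U\subseteq[N]$ of size $r$, define

$$V_U=\Big\{v\notin U\;\Big|\;\sum_{u\in U}A_{uv}\ge\varepsilon r/8\Big\}.$$

Let $A_U$ be the principal submatrix of $A$ on $V_U$.

We first bound all the norms $\|A_U\|$. The trace of $A_U^q$ is a sum over the closed walks of length $q$ in $[N]\setminus U$. Each summand, including the indicators that its vertices lie in $V_U$, depends on at most $q(r+1)\le t$ coefficients. We may therefore compute the expected trace under full independence.

In that model, the events $v\in V_U$ are independent of each other and of the entries within $[N]\setminus U$. Each has probability at most $\zeta$ by Hoeffding's inequality [7]. Expand $|V_U|^q$ as a sum over $q$-tuples of vertices. Each successive vertex either repeats one of at most $q$ earlier vertices, or is new and contributes a factor of at most $\zeta$. Thus, for large $n$,

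$$\mathbb E|V_U|^q\le(\zeta N+q)^q\le(2\zeta N)^q.$$

Applying Lemma 6 conditionally on $V_U$, followed by Minkowski's inequality, gives

$$\mathbb E\operatorname{tr}A_U^q\le N\big(3C_0\sqrt{\zeta N}\big)^q\le N(\varepsilon n/12)^q.$$

Return to the given distribution in $\Theta_t$. By Markov's inequality and a union bound, outside an event of probability at most $N^{r+1}3^{-q}\le1/N$,

$$\|A_U\|<\varepsilon n/4\quad\text{for all }U.\tag{14}$$

Suppose now that an assignment $x$ satisfies $x^TAx\ge\varepsilon n^2$. Starting from its support, repeatedly delete a vertex whose row sum within the current set is less than $\varepsilon n/4$. Each deletion lowers the quadratic form by less than $\varepsilon n/2$. We end with a set $T$ on which the form is at least $\varepsilon n^2/2$ and all row sums are at least $\varepsilon n/4$. In particular, $r\le|T|\le n$ for large $n$.

Choose $U$ uniformly among the subsets of $T$ of size $r$. For $v\in T$, the average of $A_{uv}$ over $u\in T$ is at least $\varepsilon/4$. Hoeffding's inequality also holds for sampling without replacement [7], so $\sum_{u\in U}A_{uv}<\varepsilon r/8$ has probability at most $\zeta$. Hence some $U$ satisfies

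$$|T\setminus V_U|\le\zeta n+r\le\varepsilon n/8.$$

Deleting these vertices changes the form by at most $\varepsilon n^2/4$. The form on $T\cap V_U$ is therefore at least $\varepsilon n^2/4$. This gives $\|A_U\|\ge\varepsilon n/4$, contrary to (14).

Thus $x^TAx<\varepsilon n^2$ for all assignments, with probability at least $1-1/N$. The same argument applied to $-A$ completes the proof. ∎

For a nondegenerate marginal on $[0,1]$, we have $0<\mu<b$. The ratio of the best value to the worst therefore tends to one when $t/\log n\to\infty$, while it can stay above $b/\mu-o(1)$ in the range of part (a).

The construction also applies to unbounded coefficients. For exponential marginals, the Fréchet bound has order $n^2\log n$ [14]. No fixed order of independence removes the logarithm.

**Corollary 8.** *Let $F$ be exponential with mean one, and let $t\ge2$ be even and fixed. Then*

$$\left(\frac2t-o(1)\right)n^2\log n\le\phi_t^{\mathrm{qap}}\le\left(\frac4t+o(1)\right)n^2\log n.$$

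*Proof.* With the parameters (12), we have $p=n^{-2/t+o(1)}$ and $\mu_p=1+\log(1/p)$. The lower bound follows as in (13).

For the upper bound, let $y=(2/t)\log N$ and $\nu=N^{-2/t}$. Define $A_e=\max\{\tilde Q_e-y,0\}-\nu$, with zero diagonal. Then $\mathbb EA_e=0$ and $\mathbb E|A_e|^i=O_t(\nu)$ for $2\le i\le t$. A closed walk contributes to $\mathbb E\operatorname{tr}A^t$ only if it repeats each of its edges. It then has $j\le t/2$ distinct edges and at most $j+1$ vertices. Since $N\nu\ge1$,

$$\mathbb E\operatorname{tr}A^t=O_t\big(N(N\nu)^{t/2}\big)=O_t(n^t).$$

Hence $\mathbb E\,\beta(\tilde Q)\le n^2(y+\nu)+n\,\mathbb E\|A\|=n^2y+O_t(n^2)$. ∎

Table 1 collects the results for these two marginals.

**Table 1: Largest expected optimal value of the QAP under $t$-wise independence**

| Distribution | Order of independence | $\phi_t^{\mathrm{qap}}$ |
|---|---|---|
| Uniform$[0,1]$ | $1\le t\le\log n/(30\log\log n)$ | $(1-o(1))n^2$ |
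| Uniform$[0,1]$ | $t/\log n\to\infty$ | $(1/2+o(1))n^2$ |
| Exponential$(1)$ | $t$ even and fixed | of order $(n^2\log n)/t$ |

### 4.2. Quadratic $k$-cluster problem.

In the QKC, the solution size can be much larger than $\sqrt N$. The transition then occurs at a bounded order of independence, and Theorem 4 gives the exact exponent.

**Theorem 9.** *Let $F$ be nondegenerate and supported on $[0,1]$.*

*(a) There are constants $c_F>0$ and $C$ such that the following holds for all large $N$. If $2\le k\le N/4$, $2\le t\le\log N/(52\log\log N)$ and $\tau=2\lfloor t/2\rfloor$, then*

$$c_F\min\left\{k^2,\frac{kN^{1/2+1/\tau}}{(\log N)^{52}}\right\}\le\mathrm{EVPI}_t^{\mathrm{qkc}}\le C\min\left\{k^2,kN^{1/2+1/\tau}\right\}.$$

*(b) If $t\ge2$ is even and fixed, and $2\le k\le N^{1/2+1/t}(\log N)^{-54}$, then as $N\to\infty$,*

$$\phi_t^{\mathrm{qkc}}=(b-o(1))\,k(k-1).$$

*Proof.* (a) The upper bound is the trace method, as used in [3]. Let $A=\tilde Q-\mathbb E\tilde Q$. The expectation of $\operatorname{tr}A^\tau$ is the same as under full independence, so Lemma 6 gives

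$$\mathbb E\|A\|\le(\mathbb E\operatorname{tr}A^\tau)^{1/\tau}\le2C_0N^{1/2+1/\tau}.\tag{15}$$

Every feasible $x$ satisfies $x^TAx\le\min\{k^2,k\|A\|\}$, which proves the upper bound.

For the lower bound, first let $t$ be even. Put $\Delta=\mu_{1/2}-\mu>0$, and apply Corollary 5 with

$$p=\frac12,\qquad\lambda=\max\left\{\frac{4k}{\sqrt N},2\right\},\qquad\varepsilon=\frac12\min\left\{1,\frac\Lambda\lambda\right\}.$$

Then $\mathbb E|S|=\max\{2k,\sqrt N\}$. Chernoff's bound gives $\mathbb P(|S|<k)\le\exp(-\sqrt N/8)$. Since $\varepsilon\ge1/(2\sqrt N)$, we obtain, for large $N$,

$$\mathrm{EVPI}_t^{\mathrm{qkc}}\ge k(k-1)\left(2\varepsilon\Delta-\exp(-\sqrt N/8)\right)\ge\varepsilon\Delta\,k(k-1)\ge\frac\Delta{16}\min\{k^2,k\Lambda\sqrt N\}.$$

If $t$ is odd, construct $X$ for the even order $\tau=t-1$, and replace it by $1-X$ with probability $1/2$. The products $\prod_{e\in G}(X_e-1/2)$ with $|G|\le\tau$ still have mean zero. Those with $|G|=t$ have mean zero by symmetry. The mixture is therefore $t$-wise independent.

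Convert the mixture into coefficients as in Corollary 5. On the complemented branch, the coefficients still have mean $\mu$, so the expected optimal value is at least $\mu k(k-1)$. We thus retain half of the bound for order $\tau$, and can take $c_F=\Delta/32$.

(b) Use the same $\lambda$, with $p=1/L$ and $\varepsilon=1-p$. For large $N$,

$$\varepsilon\lambda\le\max\{4\Lambda L^{-2},2\}\le p\Lambda.$$

Corollary 5 gives $\phi_t^{\mathrm{qkc}}\ge(1-o(1))k(k-1)\mu_p$, and $\mu_p\to b$. The upper bound $bk(k-1)$ always holds. ∎

For example, take uniform coefficients and $k=\lfloor N^{0.6}\rfloor$. Under 8-wise independence, the expected optimal value can be $(1-o(1))k^2$, as under arbitrary dependence. Under 12-wise independence, it is always $(1/2+o(1))k^2$.

Theorem 4 can make every planted edge present, so it also determines the exponent of the clique number in the model of Alon and Nussboim.

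**Corollary 10.** *Let $N$ be large, and let $t$ be even with $2\le t\le\log N/(52\log\log N)$. Let $\omega_t(N)$ be the largest expected clique number of a random graph on $N$ vertices whose edges are $t$-wise independent and have probability $1/2$. Then, for an absolute constant $C$,*

$$\frac{N^{1/2+1/t}}{2(\log N)^{52}}\le\omega_t(N)\le CN^{1/2+1/t}.$$

*Proof.* Apply Theorem 4 with $p=\varepsilon=1/2$ and $\lambda=\Lambda$. Then $S$ is almost surely a clique, and $\mathbb E|S|=\Lambda\sqrt N/2$. Conversely, a clique of size $\omega$ forces the centered adjacency matrix to have norm at least $(\omega-1)/2$. The upper bound follows from (15). ∎

A clique planted in the usual way is detected by counting edges once its size is much larger than $\sqrt N$. For fixed even $t$, the clique in Corollary 10 is larger than $\sqrt N$ by a power of $N$. Yet every polynomial of degree at most $t$ in the edges has exactly the same mean as in the fully independent graph.

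## 5. Conclusions.

We have studied the largest expected optimal value of two binary quadratic programs between the extremes of known marginals and full independence. For identical nondegenerate marginals on $[0,1]$, the Fréchet bound of the QAP remains asymptotically attainable up to independence of order $\log n/\log\log n$, and the Burkard–Fincke theorem holds beyond order $\log n$. For the QKC, in the range of Theorem 9, the trace bound cannot be improved by more than a polylogarithmic factor.

Several questions remain open. We have not closed the factor of order $\log\log n$ in Theorem 7, or the factor of two in Corollary 8. The results are asymptotic, and the powers of the logarithm have not been optimized. Finally, our distributions come from a fixed point argument. An efficient way to sample them would give test instances with a known near-optimal solution and $t$-wise independent coefficients.
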